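# Dimension-free predictions for mini-batch reweighted least squares on linear diagonal networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Iteratively reweighted least squares (IRLS), linear recursive feature machines (lin-RFM), and alternating minimization on linear diagonal networks all alternate a ridge regression with a coordinate-wise reweighting. Kaushik, Romberg and Muthukumar found the limiting distribution of the iterates for fresh Gaussian batches whose size $n$ is proportional to the dimension $d$. They asked for finite-sample guarantees valid when $n\ll d$. We prove that their recursion predicts $T$ iterations with error $C^{T+1}(\log n)^C/\sqrt n$, independently of $d$. The exponent $1/2$ is optimal. The result covers sub-Gaussian covariates, unbounded signals, the squared loss, and unbounded reweightings such as $|uv|$. In the proportional limit, we show that continuity of the reweighting alone suffices. We also determine, including the leading constant, how many iterations IRLS needs to learn a flat sparse signal when the batch size is proportional to the sparsity.

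## 1 Introduction

Sparse regression is commonly posed as least squares with a non-smooth penalty. One can instead write the unknown vector as an entry-wise product $\theta=u\odot v$ and penalize the factors quadratically. This gives a *linear diagonal network*, in which $v$ plays the role of learned features. A natural way to train it is to fit $u$ by ridge regression and then replace $v$ by $\psi(u,v)$. Different choices of $\psi$ give IRLS [2], alternating minimization [3], and lin-RFM [4].

The main theorem of Kaushik, Romberg and Muthukumar [1] describes these algorithms by a scalar recursion. It concerns a fixed number of iterations as $n,d\to\infty$ with $d/n$ fixed. It assumes Gaussian data, a bounded signal, and a reweighting of at most linear growth, and its test functions exclude the squared error. This leaves three questions:

- How accurate is the recursion at finite $n$, particularly when $n\ll d$?
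- Does it hold for non-Gaussian data, unbounded signals, and faster-growing reweightings?
- How long does feature learning take with very small batches?

**Contributions:** We answer these questions in the batched model of [1].

**(1)** We prove a finite-sample version of the main theorem of [1], with an error that does not depend on $d$ and is optimal in $n$ up to logarithms (Theorem 1). This resolves the mini-batch problem posed in [1, Section 5].

**(2)** We extend the asymptotic theorem of [1] to sub-Gaussian data, signals with two moments, every continuous $\psi$, and the squared loss (Theorem 2).

**(3)** We show that mini-batch IRLS stays on a plateau and then learns abruptly, at an explicit multiple of $\log(d/n)$ iterations (Theorem 3).

### 1.1 Related work

**Trajectories of higher-order algorithms:** Finite-sample predictions with fresh batches are known for phase retrieval and mixtures of regressions [5] and for mini-batch matrix sensing [6]. In those problems a few scalars summarize the state, whereas here the whole distribution of the weights evolves. Data reuse is treated in [7] for Gaussian matrices and smooth, strongly convex penalties, and in [8] for two-stage estimators with $n\asymp d$. A matrix version of lin-RFM is tracked uniformly in time in [9] when $n\gtrsim d$. These results do not cover the regime studied here. Conversely, we do not treat data reuse.

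**Ridge regression:** One iteration is an anisotropic ridge regression. Cheng and Montanari [10] give dimension-free formulas for its bias and variance, but these two numbers do not determine the next weights. Han and Xu [11] characterize its distribution when $n\asymp d$. Their non-Gaussian theorem requires a well-conditioned covariance and holds for most signals. It reaches accuracy $\varepsilon$ with failure probability about $\varepsilon^{-13}n^{-1/6}$. Our one-step result is limited to diagonal weights and separable test functions, but permits any dimension, condition number and signal direction, at rate $n^{-1/2}$ up to logarithms.

**Learning sparse features:** Sample-complexity guarantees are available for reweighted kernel machines [12] and streaming sparse regression [13]. The gradual concentration of weight on the support in Section 4 resembles distilled sensing [14]. Our result there is the exact first-order learning time of batched IRLS.

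## 2 Background and formulation

**Notation:** The letters $G,G_t$ denote independent standard normal variables. We write $g\in\mathrm{PL}(k)$ if
$$|g(x)-g(y)|\le(1+\|x\|^{k-1}+\|y\|^{k-1})\|x-y\|.$$
Other pseudo-Lipschitz constants are handled by scaling. We set $\kappa=d/n$.

**Formulation:** At time $t$ we observe $X^{(t)}\in\mathbb R^{n\times d}$ and $y^{(t)}=d^{-1/2}X^{(t)}\theta^*+\epsilon^{(t)}$. Given $v^{(0)}$ and $\lambda>0$, the algorithm computes
$$
u^{(t+1)}=\arg\min_u\ \frac1n\Big\|y^{(t)}-\frac1{\sqrt d}X^{(t)}(u\odot v^{(t)})\Big\|^2+\frac\lambda d\|u\|^2,\qquad v^{(t+1)}=\psi(u^{(t+1)},v^{(t)}),\tag{1}
$$
where $\psi$ is measurable and acts entry-wise. The estimate is $\hat\theta^{(t+1)}=u^{(t+1)}\odot v^{(t)}$. The vectors $\theta^*$ and $v^{(0)}$ are deterministic. If they are random and independent of the data, we condition on them.

| Algorithm | $\psi(u,v)$ |
|---|---|
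| Alternating minimization | $u$ |
| IRLS | $(u^2v^2+\varepsilon)^\alpha$, with $\alpha>0$, $\varepsilon\ge0$ |
| lin-RFM | $\phi(u^2v^2)$, with $\phi\ge0$ concave and nondecreasing |
| Other rules simulated in [1] | $\tanh\lvert uv\rvert$, $\tanh u^2$, $\lvert uv\rvert$, $u^2$ |

## 3 A finite-sample characterization of the iterates

Fix a constant $L\ge1$. The first assumption concerns the data.

**Assumption 1.** All the $X^{(t)}$ and $\epsilon^{(t)}$ are independent. The entries of $X^{(t)}$ are i.i.d. with mean zero, variance one, and sub-Gaussian norm at most $L$. The noise $\epsilon^{(t)}$ is $\sigma\ge0$ times a vector whose entries have these same properties.

The second says that larger coordinates receive larger weights, at a polynomially bounded rate.

**Assumption 2.** We have $|\psi(u,v)|=\Psi(|u|,|v|)$, where $\Psi$ is nondecreasing in each argument and $\Psi(au,av)\le a^L\Psi(u,v)$ for all $a\ge1$.

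Every rule in the table satisfies Assumption 2.

Let $\Pi_0$ be the empirical distribution of the pairs $(v_j^{(0)},\theta_j^*)$. Given $(V,\Theta)\sim\Pi_t$, let $\mu_t>0$ be the unique solution of the first equation below, and define
$$
\begin{gathered}
\frac{\lambda}{\mu_t}+\kappa\,\mathbb EH_t=1,\qquad H_t=h_t(V),\qquad h_t(v)=\frac{v^2}{v^2+\mu_t},\\
\Delta_t=1-\kappa\,\mathbb EH_t^2,\qquad \zeta_t^2=\frac{\kappa\,\big(\sigma^2+\mathbb E[\Theta^2(1-H_t)^2]\big)}{\Delta_t},\\
Q_{t+1}=\frac{V(\Theta+\zeta_tG_t)}{V^2+\mu_t},\qquad \Pi_{t+1}=\mathrm{Law}(\psi(Q_{t+1},V),\Theta).
\end{gathered}\tag{2}
$$
This is the recursion of [1], in the solved form of its Appendix C, with $\mu_t=\lambda\beta_{t+1}/\tau_{t+1}$ and $\zeta_t=\sqrt\kappa\,\beta_{t+1}$. Note that
$$\Delta_t=\lambda/\mu_t+\kappa\,\mathbb E[H_t(1-H_t)]>0.\tag{3}$$
We measure coordinates on the scale $\omega$, assumed positive, and define a moment $A_k$ of the signal:
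$$\omega^2=\frac{\|\theta^*\|^2+d\sigma^2}{n},\qquad A_k^2=1+\frac1n\sum_j|\theta_j^*/\omega|^{2k-2}.$$
Every signal satisfies $A_2\le\sqrt2$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $n\ge3$, $d\ge1$ and $k\ge2$. Suppose $\Delta_t\ge1/B$ and $\zeta_t\ge\omega/B$ for $0\le t\le T$. For $g\in\mathrm{PL}(k)$, put*
$$\mathcal E=\frac1d\sum_{j=1}^dg\Big(\frac{\hat\theta_j^{(T+1)}}\omega,\,h_T(v_j^{(T)}),\,\frac{\theta_j^*}\omega\Big)-\mathbb E\,g\Big(\frac{Q_{T+1}V}\omega,\,H_T,\,\frac\Theta\omega\Big).$$
*Then, for a constant $C$ depending only on $(L,B,k)$,*
$$\mathbb E\min\Big\{1,\ \frac dn\cdot\frac{|\mathcal E|}{A_k}\Big\}\le\frac{C^{T+1}(\log n)^C}{\sqrt n}.$$

The factor $d/n$ matters. One batch fits at most $n$ degrees of freedom, so the estimator affects a coordinate average only on the scale $n/d$. The theorem gives accuracy relative to that scale. For fixed $B$, it is informative up to $T=c\log n$.

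Taking $g$ proportional to $(x-\vartheta)^2$ in its first and third arguments gives the same bound for
$$\frac{\big|\,d^{-1}\|\hat\theta^{(T+1)}-\theta^*\|^2-(\zeta_T^2/\kappa-\sigma^2)\big|}{\sigma^2+\|\theta^*\|^2/d}.$$
This holds even when $\theta^*$ has a single nonzero entry.

The exponent $1/2$ cannot be improved. Take $d=2n$, $\lambda=\sigma=1$, $\theta^*=0$, $v^{(0)}=\mathbf 1$ and Gaussian noise. Then $\|\hat\theta^{(1)}\|^2/d$ is the product of $\|\epsilon\|^2/n\sim\chi_n^2/n$ and an independent factor that converges to a positive constant. It therefore fluctuates by at least order $n^{-1/2}$ around any deterministic prediction.

The hypothesis involving $B$ concerns only the deterministic recursion, and it is automatic in the usual settings.

**Proposition 1.** *Let Assumption 2 hold, let $\sigma>0$, and put $\mathsf{snr}=\|\theta^*\|^2/(d\sigma^2)$. Then $\zeta_t^2\ge\omega^2/(1+\mathsf{snr})$ for all $t$. Moreover:*

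*(a) If $|\psi|\le b$ and $\|v^{(0)}\|_\infty\le b$, then $\Delta_t\ge\lambda/(\lambda+b^2)$ for all $t$.*

*(b) If $v^{(0)}=\mathbf 1$ and $d\ge2n$, then $\Delta_t\ge c(t,L,\mathsf{snr})>0$.*

Thus, from the all-ones start, the constant in Theorem 1 depends only on $(T,L,k,\mathsf{snr})$, uniformly over $d\ge2n$ and $\lambda>0$.

The proof does not use the Gaussian comparison inequality on which [1] relies. We analyze one iteration by removing columns, as in [15], and by a pairwise cancellation borrowed from fluctuation averaging [16]. Every error is weighted by the shrinkage factor of its column or by its share of the signal. These weights have total mass $O(n)$, whatever the value of $d$. We then propagate test functions backward in time, as in weak-error analysis [17]. The main difficulty is that the dynamics need not be monotone in $v$. We construct a monotone majorant, the largest future saturation of a coordinate, which keeps the total mass proportional to $n$.

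### 3.1 Application to the proportional limit

When $d\asymp n$ and no rate is required, Assumption 2 can be dropped.

**Theorem 2.** *Let Assumption 1 hold and let $\psi$ be continuous. Fix $\lambda$ and $\sigma$, and let $d/n\to\kappa\in(0,\infty)$. Suppose the empirical distribution of $(v^{(0)},\theta^*)$ converges weakly to $\Pi_0$, that $\|\theta^*\|^2/d\to\mathbb E\Theta^2<\infty$, and that $\sigma^2+\mathbb E\Theta^2>0$. Start (2) from this $\Pi_0$. Then, for every $t$ and every continuous $g$ with $|g(u,v,\theta)|\le C(1+u^2+u^2v^2+\theta^2)$,*
$$\frac1d\sum_jg(u_j^{(t+1)},v_j^{(t)},\theta_j^*)\xrightarrow{P}\mathbb E\,g(Q_{t+1},V,\Theta).$$
*If also $\|v^{(0)}\|^2/d\to\mathbb E_{\Pi_0}V^2<\infty$ and $|\psi(u,v)|\le C(1+|u|+|v|)$, then $v^2$ may be added to the bound on $g$.*

The last sentence contains Theorem 1 of [1], whose proof also uses continuity of $\psi$. The first part proves the extensions that [1] supports by simulation: unbounded signals, the rules $|uv|$ and $u^2$, and the squared loss.

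## 4 Mini-batch IRLS and the time needed to learn features

Because our one-step estimate is dimension-free, it can be used over horizons of order $\log d$. Consider classical IRLS, $\psi=\sqrt{|uv|}$, started from $v^{(0)}=\mathbf 1$. Let $\theta^*$ have $s$ nonzero entries, each of magnitude $\sqrt{d/s}$. Write $\mathcal R_t=\|\hat\theta^{(t+1)}-\theta^*\|^2/d$, so that the zero estimator has error $1$.

**Theorem 3.** *There are absolute constants $\rho_0,C_0$ with the following property. Let Assumption 1 hold, fix $\lambda,\sigma>0$ and $\rho\ge\rho_0$, and let $n\to\infty$ with*
$$\frac n{(1+\sigma^2)s}\to\rho^2,\qquad \frac dn\to\infty,\qquad \log d\le n^{1/3}.$$
*Define*
$$T_*=\frac{\log(d/n)}{I(\rho)},\qquad I(\rho)=\mathbb E\log|\rho+G|+\tfrac12\log\tfrac\pi2 .$$
*Then, for every $\varepsilon\in(0,1)$,*
$$\max_{t\le(1-\varepsilon)T_*}|\mathcal R_t-1|\xrightarrow P0,\qquad \limsup_{n\to\infty}\ \max_{(1+\varepsilon)T_*\le t\le2T_*}\mathbb E\min\{1,\mathcal R_t\}\le\frac{C_0}{\rho^2}.$$

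Batches of size $O(s)$ therefore suffice, and the total sample size $nT_*$ is of order $s\log(d/s)$. During the plateau, the null coordinates fix the normalization through their *arithmetic* mean $\mathbb E|G|=\sqrt{2/\pi}$. A typical signal coordinate grows according to its *geometric* mean $\exp\mathbb E\log|\rho+G|$. Learning occurs when the accumulated ratio reaches $d/n$.

## 5 Conclusion

The accuracy of the scalar recursion for reweighted least squares is governed by the batch size and not by the dimension. We have not determined the best dependence on $T$, and our constants deteriorate as the predicted noise level $\zeta_t/\omega$ tends to zero. Dimension-free results for grouped reweighting and for reused data are natural next steps.

## A Proof of main results

### A.1 Notation and background

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $(L,B,k)$. Put $S_j=1+|\theta_j^*|/\omega$.

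For a weight vector $v$, let $(\hat\mu,\hat\Delta,\hat\zeta)$ be the parameters that (2) assigns to the empirical distribution of $(v,\theta^*)$. We always have $\hat\zeta^2\le\omega^2/\hat\Delta$, and likewise $\zeta_t^2\le\omega^2/\Delta_t$. Let $a_j$ be the columns of $X/\sqrt n$. The minimizer in (1) is
$$u_j=\frac{v_jZ_j}{v_j^2+\hat\mu},\qquad Z_j:=(v_j^2+\hat\mu)\,a_j^\top\Big(\lambda I+\sum_iv_i^2a_ia_i^\top\Big)^{-1}\sqrt\kappa\,y.\tag{4}$$

**Definition.** Let $\ell\ge1$, and let $g:\mathbb R\to\mathbb R$ be locally Lipschitz away from $0$. An *$\ell$-envelope* of $g$ is an even function $N$, nondecreasing on $[0,\infty)$, such that
$$N(az)\le a^\ell N(z)\ \ (a\ge1),\qquad |g(z)|\le N(z),\qquad |zg'(z)|\le N(z)\ \text{ a.e.}$$

We write $x\lesssim y$ for $x\le(\ell\log n)^Cy$. The following one-step result is proved in Appendix B.

**Proposition 2.** *Let Assumption 1 hold. Fix $v$ with $\hat\Delta\ge1/B$ and $\hat\zeta\ge\omega/B$, and let $n\ge C$ and $\ell\le n^{1/C}$. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le n^{-10}$ such that the following holds for all functions $g_j$ with $\ell$-envelopes $N_j$. With $\Gamma_j=\theta_j^*+\hat\zeta G$, $c_j=\mathbb EN_j(\Gamma_j)$ and $c_j'=\mathbb EN_j(\Gamma_j)^2$,*
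$$\big|\mathbb E[g_j(Z_j)1_\Omega]-\mathbb Eg_j(\Gamma_j)\big|\lesssim c_j/\sqrt n,\tag{5}$$
$$\mathbb E\Big[1_\Omega\Big|\sum_j\big(g_j(Z_j)-\mathbb Eg_j(\Gamma_j)\big)\Big|\Big]\lesssim\frac1{\sqrt n}\sum_jc_j+\Big(\sum_j\frac{c_j'}{S_j^2}\Big)^{1/2}.\tag{6}$$

We also need to perturb Gaussian expectations, with constants that do not depend on $\ell$.

**Lemma 1.** *Let $\zeta\ge\omega/B$ and $\Gamma=\theta_j^*+\zeta G$. Let $N$ be an $\ell$-envelope of $g$, and put $\bar N(z)=N(\max\{|z|,\omega S_j\})$. For $i=1,2$:*

*(a) $N(\omega S_j)^i\le\mathbb E\bar N(\Gamma)^i\le C\,\mathbb EN(\Gamma)^i$.*

*(b) If $|\chi-1|,|\zeta'/\zeta-1|\le e\le1/(2\ell)$ and $\Gamma'=\chi(\theta_j^*+\zeta'G)$, then*
$$\mathbb EN(\Gamma')^i\le C\,\mathbb EN(\Gamma)^i,\qquad|\mathbb Eg(\Gamma')-\mathbb Eg(\Gamma)|\le Ce\,\mathbb EN(\Gamma).$$

*Proof.* Scale so that $\omega=1$. Part (a) follows from $\mathbb P(|\Gamma|\ge S_j)\ge\mathbb P(G\ge B)$.

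For (b), note that $|\zeta G|\le2\max\{|\Gamma|,S_j\}$. Hence $N(\Gamma')\le(1+e)^\ell(1+2e)^\ell\bar N(\Gamma)\le C\bar N(\Gamma)$, and the same holds at all intermediate parameter values. Since $|\partial_\chi g(\chi z)|\le N(\chi z)/\chi$, changing $\chi$ costs at most $Ce\,\mathbb EN(\Gamma)$.

To change $\zeta$, use a piecewise linear cutoff to write $g=g_1+g_2$, with $g_1$ supported on $|z|\le S_j$ and $g_2$ on $|z|\ge S_j/2$. We have $|g_1|\le N(S_j)$, and the two Gaussian laws are within $Ce$ in total variation. On the support of $g_2$ we have $|zg_2'(z)|\le3N(z)$ and $|z-\theta_j^*|\le3|z|$, so $|\zeta\partial_\zeta g_2(\Gamma)|\le9N(\Gamma)$. Both parts cost at most $Ce\,\mathbb EN(\Gamma)$. ∎

### A.2 Proof of Theorem 1

Set $\ell=2L^T+k$ and $\delta=(\ell\log n)^C/\sqrt n$. We may assume $n\ge C$ and $\ell\le n^{1/C}$, since otherwise the claim is trivial after enlarging its constant.

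For each $j$, define a Markov chain by $V_j^0=v_j^{(0)}$ and
$$V_j^{r+1}=\Phi_r(V_j^r,\theta_j^*+\zeta_rG_r),\qquad \Phi_r(v,z)=\psi\Big(\frac{vz}{v^2+\mu_r},v\Big).$$
Then $\Pi_r$ is the average of the laws of $(V_j^r,\theta_j^*)$. Write $P_rf_j(v)=\mathbb E[f_j(V_j^{r+1})\mid V_j^r=v]$.

By Assumption 2, either $\Psi\equiv0$ or $\Psi>0$ on $(0,\infty)^2$. In the second case, $\log|\Phi_r|$ is $L$-Lipschitz in $\log|v|$ and in $\log|z|$, because $\log(v/(v^2+\mu))$ is $1$-Lipschitz in $\log v$. In the first case, the bounds below that use this fact are trivial.

**Step 1: A monotone majorant.** For $r\le t\le T$, let
$$M_j^{r,t}(v)=\mathbb E\Big[\max_{r\le i\le t}\min\{1,(V_j^i)^2/\mu_i\}\ \Big|\ V_j^r=v\Big].$$
This function is even and nondecreasing in $|v|$. To see this, run the chain from $|v|\le|v'|$ with the same Gaussians. If the maximum for $v'$ equals $1$, there is nothing to prove. Otherwise that path stays below $\sqrt{\mu_i}$ in magnitude at each time $i$. Since $x/(x^2+\mu_i)$ increases on $[0,\sqrt{\mu_i}]$, the two paths remain ordered.

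The definition and the Lipschitz property also give
$$M_j^{r,t}(av)\le a^{2L^{t-r}}M_j^{r,t}(v)\ \ (a\ge1),\qquad P_rM_j^{r+1,t}\le M_j^{r,t}\le1,\qquad h_r\le M_j^{r,r}.$$
Since $\min\{1,x\}\le2x/(1+x)$ and $\kappa\mathbb EH_i\le1$,
$$\sum_j\mathbb EM_j^{r,t}(V_j^r)\le2(t-r+1)n.\tag{7}$$

Put $b_j=S_j^2+S_j^k/A_k$. We have $\sum_j(\theta_j^*/\omega)^2\le n$, and Cauchy–Schwarz gives $\sum_j|\theta_j^*/\omega|^k\le nA_k$. Therefore, if $M_j\in[0,1]$ and $\sum_jM_j\le mn$ with $m\ge1$, then
$$\sum_jb_jM_j+\sum_jb_j^2M_j/S_j^2\le Cmn.\tag{8}$$

Let $\mathcal C(r,t)$ be the set of families $f=(f_j)$ of even functions, locally Lipschitz away from $0$, with $|f_j(v)|,|vf_j'(v)|\le b_jM_j^{r,t}(v)$. The facts above show that $M^{r,t}/\ell\in\mathcal C(r,t)$, and that $f\in\mathcal C(r+1,t)$ implies $P_rf/L\in\mathcal C(r,t)$. Define
$$\mathrm{dev}_r(f)=\frac1n\sum_j\big(f_j(v_j^{(r)})-\mathbb Ef_j(V_j^r)\big).$$

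**Step 2: Stability of the parameters.** Let $e_r$ be the sum of $|\mathrm{dev}_r|$ over the three families $h_r$, $h_r^2$ and $(\theta_j^*/\omega)^2(2h_r-h_r^2)$. Each lies in a constant multiple of $\mathcal C(r,r)$. Let $(\hat\mu,\hat\Delta,\hat\zeta)$ be the parameters of $v^{(r)}$. We claim that, when $e_r\le c$,
$$|\mu_r/\hat\mu-1|+|\hat\Delta-\Delta_r|+|\hat\zeta/\zeta_r-1|\le Ce_r.\tag{9}$$
Write $x=\mu_r/\hat\mu$ and $h_j=h_r(v_j^{(r)})$. Subtracting the equations for $\hat\mu$ and $\mu_r$ gives
$$(x-1)\Big[\frac\lambda{\mu_r}+\frac1n\sum_j\frac{h_j(1-h_j)}{1-h_j+h_jx}\Big]=-\mathrm{dev}_r(h_r).$$
By (3), the bracket is at least $(\Delta_r-e_r)/\max\{1,x\}$, so $x=1+O(e_r)$. Replacing $\mu_r$ by $\hat\mu$ thus multiplies each $h_j$ and each $1-h_j$ by $1+O(e_r)$. The rest of (9) follows from (2).

**Step 3: Propagating the error.** Let $\mathcal A_r$ be the event that $e_r\le c/\ell$ and $\mathrm{dev}_r(M^{r,t})\le1$ for all $t\in[r,T]$. On $\mathcal A_r$, Proposition 2 applies conditionally on the past, with $2B$ in place of $B$, and supplies an event $\Omega_r$. Set
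$$\mathcal G_r=\bigcap_{i<r}(\mathcal A_i\cap\Omega_i),\qquad D(r,t)=\sup_{f\in\mathcal C(r,t)}\mathbb E\big[1_{\mathcal G_r}|\mathrm{dev}_r(f)|\big].$$

Fix $f\in\mathcal C(r+1,t)$ and write $v_j=v_j^{(r)}$. By (4), $f_j(v_j^{(r+1)})=F_j(\chi_jZ_j)$, where
$$F_j(z)=f_j(\Phi_r(v_j,z)),\qquad \chi_j=\frac{v_j^2+\mu_r}{v_j^2+\hat\mu}=1+O(e_r).$$
By Step 1, $N_j(z)=Lb_jM_j^{r+1,t}(\Phi_r(v_j,z))$ is an $\ell$-envelope of $F_j$, and
$$\mathbb EN_j(\theta_j^*+\zeta_rG)^i\le(Lb_j)^iM_j^{r,t}(v_j),\qquad i=1,2.$$
On $\mathcal A_r$, (7) gives $\sum_jM_j^{r,t}(v_j)\le3(t-r+1)n$. Apply (6) to the functions $F_j(\chi_j\,\cdot)$, use Lemma 1 to replace $(\chi_j,\hat\zeta)$ by $(1,\zeta_r)$, and sum the errors using (8). On $\mathcal A_r$ this yields
$$\mathbb E\Big[1_{\Omega_r}\Big|\frac1n\sum_j\big(f_j(v_j^{(r+1)})-P_rf_j(v_j)\big)\Big|\ \Big|\ \text{past}\Big]\le C(t-r+1)(\delta+e_r).\tag{10}$$
The average in (10) equals $\mathrm{dev}_{r+1}(f)-\mathrm{dev}_r(P_rf)$. Therefore
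$$D(r+1,t)\le L\,D(r,t)+C(t-r+1)\big(\delta+D(r,r)\big),\qquad D(0,t)=0.$$
Unrolling gives $D(r,t)\le\sum_{i<r}C_1^{t-i}(\delta+D(i,i))$ for some $C_1\ge1$. By induction on $t$, we get $\delta+D(r,t)\le(2C_1)^t\delta$. Markov's inequality then gives
$$\mathbb P(\mathcal G_{T+1}^c)\le C\ell(T+1)^2(2C_1)^T\delta.$$

**Step 4: The final test function.** With $h=h_T(v)$, let
$$F_{j,v}(z)=\big[g(hz/\omega,h,\theta_j^*/\omega)-g(0,0,\theta_j^*/\omega)\big]/A_k.$$
It has envelope $Ch(S_j+|z|/\omega)^k/A_k$, whose first two Gaussian moments are at most $Cb_jh$ and $Cb_j^2h$. Since $vh_T'(v)=2h(1-h)$, the family $f_j(v)=\mathbb EF_{j,v}(\theta_j^*+\zeta_TG)$ lies in a constant multiple of $\mathcal C(T,T)$. Also $\hat\theta_j^{(T+1)}=h_T(v_j^{(T)})\chi_jZ_j$. The argument for (10) now gives
$$\mathbb E\big[1_{\mathcal G_{T+1}}\,\kappa|\mathcal E|/A_k\big]\le C\big(\delta+D(T,T)\big).$$
Adding $\mathbb P(\mathcal G_{T+1}^c)$ and using $\ell\le C^{T+1}$ proves the theorem. ∎

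### A.3 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* The first claim is the inequality $\zeta_t^2\ge\kappa\sigma^2$. For (a), $\mu_t\ge\lambda$ implies $1-H_t\ge\lambda/(\lambda+b^2)$, and we apply (3).

We prove (b) by induction on $t$, with constants depending on $(t,L,\mathsf{snr})$. If $\Psi\equiv0$, then $\Delta_0\ge1/2$ and $\Delta_t=1$ afterwards. Otherwise define a positive reference path by
$$\bar v_0=1,\qquad \bar v_{r+1}=|\Phi_r(\bar v_r,\omega)|,\qquad x_r=\bar v_r^2/\mu_r.$$
Assume $\Delta_r\ge c$ and $x_r\le C$ for $r<t$. Then $\zeta_r/\omega\in[c,C]$ for these $r$.

All but at most $n/16$ indices satisfy $|\theta_j^*|\le4\omega$. For such $j$, put $\xi_r=|\theta_j^*+\zeta_rG_r|/\omega$. The Lipschitz property of $\log|\Phi_r|$ gives $\big|\log(|V_j^t|/\bar v_t)\big|\le C\sum_{r<t}|\log\xi_r|$, and the right side has bounded mean. So $(V_j^t/\bar v_t)^2\in[1/C_2,C_2]$ with probability at least $3/4$. Consequently
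$$1\ge\kappa\mathbb EH_t\ge\frac{31}{16}\cdot\frac34\cdot\frac{x_t}{x_t+C_2}.$$
This gives $x_t\le3C_2$, and hence $\mathbb E[h_t(1-h_t)](V_j^t)\ge cx_t$.

Next, if $|V_j^r|\le a\bar v_r$ with $a\ge1$, then Assumption 2 gives $|V_j^{r+1}|\le[a(1+x_r)(1+\xi_r)]^L\bar v_{r+1}$. Iterating and taking expectations yields
$$\mathbb Eh_t(V_j^t)\le Cx_t\le C\,\mathbb E[h_t(1-h_t)](V_j^t).$$
By (3), $\Delta_t\ge c(\lambda/\mu_t+\kappa\mathbb EH_t-1/16)=15c/16$. ∎

*Proof of Theorem 2.* Suppose the empirical law of $(v^{(t)},\theta^*)$ converges weakly to $\Pi_t$ in probability. Passing to subsequences and conditioning on the past, we may treat this convergence as deterministic. The squares $(\theta_j^*)^2$ are uniformly integrable under the empirical laws. Hence $(\hat\mu,\hat\Delta,\hat\zeta)\to(\mu_t,\Delta_t,\zeta_t)$, and all three limits are positive.

Let $g$ be bounded and Lipschitz, or equal to $u^2$ or $u^2v^2$. Since $|v|/(v^2+\hat\mu)\le1/(2\sqrt\lambda)$, the function $g_j(z)=g(v_jz/(v_j^2+\hat\mu),v_j,\theta_j^*)$ has envelope $C(1+|z|)^2$. The right side of (6) is then $\lesssim\sqrt n$, which is $o(d)$. Moreover, $\mathbb Eg_j(\Gamma_j)$ is a continuous function of $(v_j,\theta_j^*,\hat\mu,\hat\zeta)$ bounded by $C(1+\theta_j^{*2})$. Its average therefore converges to $\mathbb Eg(Q_{t+1},V,\Theta)$.

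This proves weak convergence of the empirical law of $(u^{(t+1)},v^{(t)},\theta^*)$, together with convergence of the mean of $1+u^2+u^2v^2+\theta^2$. The claim at time $t$ follows by uniform integrability. Continuity of $\psi$ gives the inductive hypothesis at time $t+1$. Under the additional hypotheses, applying the claim to $g=\psi^2$ propagates convergence of $\|v^{(t)}\|^2/d$ as well. ∎

### A.4 Proof of Theorem 3

We use the empirical parameters of $v^{(t)}$ throughout. Put
$$h_j^t=\frac{(v_j^{(t)})^2}{(v_j^{(t)})^2+\hat\mu_t},\qquad \nu_t=\frac{\hat\mu_t}\omega,\qquad \xi_t=\frac{\hat\zeta_t}\omega,\qquad z_j^t=\frac{Z_j^{(t)}}\omega.$$
Here $\omega^2=\kappa(1+\sigma^2)\to\infty$, and $|\theta_j^*|/\omega\to\rho$ on the support $\mathcal S$. By (4),
$$h_j^{t+1}=\frac{h_j^t|z_j^t|}{h_j^t|z_j^t|+\nu_{t+1}},\qquad\frac\lambda{\omega\nu_t}+\frac1n\sum_jh_j^t=1.\tag{11}$$
Initially $\hat\mu_0\ge\kappa-1$ and $h_j^0=(1-o(1))/\kappa$. Define
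$$p_t=\frac1s\sum_{j\in\mathcal S}h_j^t,\qquad U_t=\frac1n\sum_{j\notin\mathcal S}(h_j^t)^2,\qquad m=\mathbb E|G|=\sqrt{2/\pi}.$$
All $o(1)$ terms are uniform over $t\le2T_*$. We take $\rho_0$ large, using $I(\rho)=\log\rho+O(1)$.

**Step 1: Controlling the normalization.** Suppose $U_t\le\kappa^{-1/4}$. Then $\hat\Delta_t\ge1-p_t/\rho^2-o(1)\ge1/2$, and (2) gives
$$\frac{\sigma^2}{1+\sigma^2}\le\xi_t^2\le2,\qquad|\xi_t-1|\le2p_t+o(1).\tag{12}$$
So Proposition 2 applies. With $w_j=h_j^t|z_j^t|$, apply (6) to the four averages
$$\frac1n\sum_jw_j,\qquad\bar w_1=\frac1n\sum_{j\notin\mathcal S}w_j,\qquad\bar w_2=\frac1n\sum_{j\notin\mathcal S}w_j^2,\qquad\frac1n\sum_j\Big[\Big(h_j^tz_j^t-\frac{\theta_j^*}\omega\Big)^2-\frac{\theta_j^{*2}}{\omega^2}\Big].$$
Each summand has envelope $Ch_j^t(1+|z|)^2$. Except with probability $\lesssim n^{-2/5}$, the event $\Omega_t$ holds and all four averages are within $n^{-1/10}$ of their Gaussian means.

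Stop the process when this fails or when $U_t>\kappa^{-1/4}$. Since $T_*\le n^{1/3}$, the first kind of stop has probability $o(1)$. Before stopping, the fourth average gives
$$\Big|\mathcal R_t-\frac1s\sum_{j\in\mathcal S}(1-h_j^t)^2\Big|\le\frac{2p_t}{\rho^2}+o(1).\tag{13}$$

Equation (11) gives $\nu_{t+1}\le\lambda/\omega+n^{-1}\sum_jw_j$. Cauchy–Schwarz and $n^{-1}\sum_jw_j/(w_j+\nu_{t+1})\le1$ give $\bar w_1^2\le\bar w_2+\nu_{t+1}\bar w_1$. Since $\bar w_2=o(1)$,
$$m\xi_t(1-p_t/\rho^2)-o(1)\le\nu_{t+1}\le m\xi_t+p_t+o(1)\le3.\tag{14}$$
The lower bound uses $\lambda/(\omega\nu_t)=o(1)$. This holds at $t=0$, and (14) propagates it.

By (5), (11) and (14), the expectation of $U_t$, set to zero after stopping, grows in each step by a factor of at most $(\pi/2)(1-\rho^{-2})^{-2}+o(1)\le2$. Also $U_0\le1/\kappa$, and $2^{2T_*}\le\kappa^{1/2}$ for large $\rho_0$. The second kind of stop therefore has probability at most $\sum_{t\le2T_*}2^t\kappa^{-3/4}=o(1)$.

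**Step 2: Typical signal coordinates.** Fix $j\in\mathcal S$. Let $\tilde z^t=\max\{|z_j^t|,n^{-1/2}\}$ if the process has not stopped before batch $t$ is drawn and $\Omega_t$ holds. Otherwise let $\tilde z^t=\rho$.

We apply (5) to truncated versions of $\log|z|$, $\log^2|z|$ and $|z|^{-1/2}$, to $(z-\theta_j^*/\omega)^2$, and to a piecewise linear bump of width $O(n^{-1/2})$ at zero. Their envelopes are, respectively, $C(1+|z|)^2\log^2n$ for the two logarithms, $n^{1/4}$, $C(1+|z|)^2$, and $C$. Conditionally on the past, we obtain:

- Before stopping, $\mathbb E\log\tilde z^t=\mathbb E_G\log|\rho+\xi_tG|+o(1)$ and $\mathbb P(|z_j^t|<n^{-1/2})\lesssim n^{-1/2}$.
- At all times, $\mathbb E\log^2\tilde z^t=O(1)$.
- At all times, $\mathbb E(\tilde z^t)^{-1/2}\le C_3\rho^{-1/2}$ and $\mathbb P(\tilde z^t<\rho/2)\le C_3\rho^{-2}$, where $C_3$ is absolute.

Call $j$ *typical* if $\tilde z^t=|z_j^t|$ throughout and the martingale formed by centering the $\log\tilde z^t$ stays within $T_*^{2/3}$ of zero. By Doob's inequality, each $j$ is typical with probability $1-o(1)$. Thus, with probability $1-o(1)$, the process does not stop and all but $o(s)$ signal coordinates are typical. On this event, typical $j$ satisfy
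$$\sum_{t\le r<t'}\log|z_j^r|=\sum_{t\le r<t'}\mathbb E_G\log|\rho+\xi_rG|+o(\log\kappa)\qquad(t\le t'\le2T_*).\tag{15}$$

**Step 3: The plateau.** It suffices to treat small $\varepsilon$. Let $t_1=\lfloor(1-\varepsilon)T_*\rfloor$. By (12), (14) and continuity, there is an $\eta>0$ such that $p_r\le\eta$ implies
$$\mathbb E_G\log|\rho+\xi_rG|-\log\nu_{r+1}\le(1+\varepsilon/2)I(\rho).$$
Suppose $t\le t_1$ and $p_r\le\eta$ for all $r<t$. Then (15) and $h_j^{r+1}\le h_j^r|z_j^r|/\nu_{r+1}$ give $h_j^t\le\kappa^{-\varepsilon/3}$ for typical $j$. Hence $p_t=o(1)$. By induction this holds for all $t\le t_1$, and (13) proves the first claim.

Moreover, $h_j^{r+1}=(1-h_j^{r+1})h_j^r|z_j^r|/\nu_{r+1}$, and now $\xi_r=1+o(1)$ and $\nu_{r+1}=m+o(1)$. So (15) gives $\log h_j^{t_1}=-(\varepsilon+o(1))\log\kappa$ for typical $j$.

**Step 4: The drop.** Since $\nu_{r+1}\le3$, we have $h_j^{r+1}\ge\min\{1/2,\ h_j^r|z_j^r|/6\}$. If $t>t_1$ and $h_j^t<1/2$, then either
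$$h_j^{t_1}\prod_{t_1\le r<t}\frac{|z_j^r|}6<\frac12,\qquad\text{or}\qquad\prod_{t-i\le r<t}\frac{|z_j^r|}6<1\ \text{ for some }i\ge1.$$
For large $\rho_0$, we have $\mathbb E\log|\rho+\xi G|-\log6\ge I(\rho)/2$ for all $\xi\in(0,\sqrt2]$. So (15) excludes the first alternative for typical $j$ once $t\ge(1+2\varepsilon)T_*-1$. By Step 2 and Markov's inequality, the second has probability at most
$$3C_3\rho^{-2}+\sum_{i\ge4}\big(\sqrt6\,C_3\rho^{-1/2}\big)^i+o(1)\le C_4\rho^{-2}+o(1).$$
If $h_j^t\ge1/2$ and $|z_j^t|\ge\rho/2$, then (11) gives $1-h_j^{t+1}\le12/\rho$. Thus $\mathbb E(1-h_j^{t+1})^2\le C_5\rho^{-2}+o(1)$, with $C_5$ absolute. Substituting into (13) and replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

## B Technical lemmas

This appendix proves Proposition 2. Besides standard sub-Gaussian estimates [20] and Burkholder's inequality, we use two results.

**Smallest singular value [18].** If an $N\times n$ matrix with $N\ge n$ has i.i.d. entries as in Assumption 1, then for every $x>0$,
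$$\mathbb P\big(s_{\min}\le x(\sqrt N-\sqrt{n-1})\big)\le(Cx)^{N-n+1}+e^{-cN}.$$

**Gaussian coupling [19].** Let $\xi_i$ be independent and centered, with $\mathbb E|\xi_i|^3e^{|\xi_i|/\tau}\le\tau\mathbb E\xi_i^2$, and put $b^2=\sum_i\mathbb E\xi_i^2$. Their sum can be coupled with $G$ so that, for an absolute $c>0$,
$$\mathbb E\exp\Big(\frac c\tau\Big|\sum_i\xi_i-bG\Big|\Big)\le1+\frac b\tau.$$

### B.1 Removing columns

Scale so that $\omega=1$, and write $\theta,\Delta,\zeta$ for $\theta^*,\hat\Delta,\hat\zeta$. Put $w_j=v_j^2/\hat\mu$, $h_j=w_j/(1+w_j)$ and $\gamma=\lambda/\hat\mu$.

We treat the noise as column $0$: write $\sqrt\kappa\,\epsilon=\theta_0a_0$, with $\theta_0=\sigma\sqrt d$ and $w_0=0$. In this subsection, sums include column $0$, and $y=\sum_j\theta_ja_j$ denotes the rescaled response. Then
$$\sum_j\theta_j^2=n,\quad\gamma+\frac1n\sum_jh_j=1,\quad\Delta=\gamma+\frac1n\sum_jh_j(1-h_j),\quad n\Delta\zeta^2=\sum_j(1-h_j)^2\theta_j^2.\tag{16}$$
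The *influence* $\iota_j=|\theta_j|+h_j$ satisfies $\sum_j\iota_j^2\le4n$ and $\iota_j\le S_j\le2\sqrt n$.

For a set $J$ of at most two indices, define
$$K_J=\gamma I+\sum_{j\notin J}w_ja_ja_j^\top,\qquad R_J=(K_J+I/n)^{-1},\qquad r_J=R_J\sum_{j\notin J}\theta_ja_j.$$
We omit $J$ when it is empty, and write $R_j$ or $r_{jk}$ otherwise. In this notation, $Z_j=(1+w_j)a_j^\top K^{-1}y$.

Write $\xi=O_*(b)$ if $\|\xi\|_{L^p}\le(Cp)^Cb$ for all $p\ge2$. For vectors and matrices this refers to the Euclidean or operator norm. Such bounds multiply, and they add over any number of terms. Let $a$ be a column that is independent of a vector $x=O_*(b)$ and a matrix $M=O_*(1)$. Then the sub-Gaussian and Hanson–Wright inequalities give
$$\|a\|=O_*(1),\qquad a^\top x=O_*(b/\sqrt n),\qquad a^\top Ma=\tfrac1n\operatorname{tr}M+O_*(n^{-1/2}).$$
Burkholder's inequality gives
$$F-F_j=O_*(b_j)\text{ for all }j,\text{ with }F_j\text{ not depending on }a_j\ \Longrightarrow\ F-\mathbb EF=O_*\Big(\big(\textstyle\sum_jb_j^2\big)^{1/2}\Big).\tag{17}$$

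**Lemma 2.** *We have $\mathbb P(K_J\succeq cI)\ge1-Ce^{-cn}$. Consequently $R_J=O_*(1)$ and $r_J=O_*(\sqrt n)$.*

*Proof.* We may assume $\gamma<\Delta/8$. As in [21], we separate heavy and light columns. Let $\mathcal H=\{j:w_j\ge\eta\}$ for a small constant $\eta$.

If $|\mathcal H|\ge(1+\Delta/4)n$, apply [18] to $\lceil(1+\Delta/8)n\rceil$ columns of $\mathcal H\setminus J$.

Otherwise, (16) gives $\sum_{\mathcal H}(1-h_j)\le n\Delta/4+n\gamma+\sum_{\mathcal H^c}w_j$. Therefore
$$n\Delta\le2n\gamma+n\Delta/4+2\sum_{\mathcal H^c}w_j.$$
So $\bar w=n^{-1}\sum_{\mathcal H^c\setminus J}w_j\ge\Delta/8$ for large $n$. For a unit vector $x$, Bernstein's inequality shows that $\sum_{\mathcal H^c\setminus J}w_j(a_j^\top x)^2$ is within $\bar w/4$ of $\bar w$, except with probability $2e^{-c\bar wn/\eta}$. For small $\eta$, a union bound over a $1/4$-net of size $9^n$ gives $K_J\succeq\bar wI/2$.

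The consequences follow because $\|R_J\|\le n$ always. ∎

**Lemma 3.** *For $j\in J$, we have $a_j^\top R_Ja_j=1+O_*(n^{-1/2})$ and $a_j^\top R_J^2a_j=1/\Delta+O_*(n^{-1/2})$.*

*Proof.* Let $m_i=n^{-1}\operatorname{tr}R^i$ for $i=1,2$. The matrix $R_J^i-R^i$ has bounded rank and norm $O_*(1)$, so $a_j^\top R_J^ia_j=m_i+O_*(n^{-1/2})$. It remains to identify $m_1$ and $m_2$.

Put $\alpha_j=a_j^\top R_ja_j$ and $\pi_j=h_j/(1+w_j\alpha_j)\le h_j$. The Sherman–Morrison formula gives
$$\tilde h_j:=w_ja_j^\top Ra_j=\frac{w_j\alpha_j}{1+w_j\alpha_j}=h_j+\pi_j(\alpha_j-1).$$
Taking the trace of $(K+I/n)R=I$ and subtracting (16), we get
$$(m_1-1)\Big(\gamma+\frac1n\sum_j\pi_j\Big)=-\frac{m_1}n-\frac1n\sum_j\pi_j(\alpha_j-m_1)=O_*(n^{-1/2}).$$
Since $\pi_j\ge h_j(1-h_j)/(1+\alpha_j)$, Cauchy–Schwarz gives
$$\Big(\gamma+\frac1n\sum_j\pi_j\Big)^{-1}\le\Delta^{-2}\Big(\gamma+\frac1n\sum_jh_j(1-h_j)(1+\alpha_j)\Big)=O_*(1).$$
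Hence $m_1=1+O_*(n^{-1/2})$ and $\tilde h_j=h_j+O_*(h_j/\sqrt n)$.

Next let $x_j=w_ja_j^\top R^2a_j$. Then $0\le x_j\le\|R_j\|\tilde h_j=O_*(h_j)$ and $\alpha_jx_j=\tilde h_j(1-\tilde h_j)\,a_j^\top R_j^2a_j$. So $x_j=m_2h_j(1-h_j)+O_*(h_j/\sqrt n)$. The trace of $(K+I/n)R^2=R$ now gives $m_1=m_2\Delta+O_*(n^{-1/2})$. ∎

**Lemma 4.** *If $|J|\le1$ and $k\notin J$, then $r_J-r_{J\cup k}=O_*(\iota_k)$. If $1\le|J|\le2$, then every entry of $r_J$ is $O_*(1)$, and with $S_J=\max_{j\in J}S_j$,*
$$\|r_J\|/\sqrt n=\zeta+O_*(S_J/\sqrt n).$$

*Proof.* Put $J'=J\cup\{k\}$ and define
$$D=r_J-r_{J'},\qquad q=1+h_k(a_k^\top R_{J'}a_k-1),\qquad \beta=(1-h_k)\theta_k-h_ka_k^\top r_{J'}.$$
Then $\beta=O_*(\iota_k)$ and $1-q=O_*(h_k/\sqrt n)$. Sherman–Morrison gives the exact identity
$$D=\beta R_{J'}a_k+(1-q)D.$$
Inserting $D=O_*(\sqrt n)$ on the right gives $D=O_*(\iota_k)$. Inserting this improved bound gives
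$$D=\beta R_{J'}a_k+O_*(\iota_k/\sqrt n).\tag{18}$$
In particular, each entry of $D$ is $O_*(\iota_k/\sqrt n)$.

By (17), each entry of $r$ is within $O_*(1)$ of its mean. The rows of the data are exchangeable, so these means are equal, and at most $\mathbb E\|r\|/\sqrt n\le C$ in magnitude. Hence the entries of $r$, and then those of $r_J$, are $O_*(1)$.

Now take $J=\emptyset$ in (18). We have $r_k^\top D=O_*(\iota_k)$ and $\beta^2=(1-h_k)^2\theta_k^2+O_*(\iota_k)$. With Lemma 3, this gives
$$\|r\|^2=\|r_k\|^2+(1-h_k)^2\theta_k^2/\Delta+O_*(\iota_k).$$
So $\|r\|^2-\mathbb E\|r\|^2=O_*(\sqrt n)$ by (17).

To find the mean, write $\|r\|^2=\sum_k\theta_ka_k^\top Rr$. By (18) and Lemma 3,
$$a_k^\top Rr=(1-\tilde h_k)\,a_k^\top R_k(r_k+D)=(1-h_k)\big(a_k^\top R_kr_k+\beta/\Delta\big)+O_*(\iota_k/\sqrt n).$$
This has mean $(1-h_k)^2\theta_k/\Delta+O(\iota_k/\sqrt n)$. Summing gives $\mathbb E\|r\|^2=n\zeta^2+O(\sqrt n)$. Since $\zeta\ge1/B$, we get $\|r\|/\sqrt n=\zeta+O_*(n^{-1/2})$. Finally, $r-r_J=O_*(S_J)$. ∎

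### B.2 Proof of Proposition 2

**Step 1: Linearization.** Let $q_j=1+h_j(\alpha_j-1)$ and
$$\Omega=\{K\succeq cI\}\cap\{q_j\ge1/2\text{ for all }j\}.$$
Since $q_j\ge1-h_j$, only indices with $h_j>1/2$ can violate the second condition, and there are at most $2n$ of them. Lemmas 2 and 3 give $\mathbb P(\Omega^c)\le n^{-10}$.

Put $Y_j=\theta_j+a_j^\top r_j$. The identity $K^{-1}=R+RK^{-1}/n$ gives
$$q_jZ_j=\alpha_j\theta_j+a_j^\top r_j+a_j^\top R_jK^{-1}y/n.$$
Therefore
$$(Z_j-Y_j)1_\Omega=O_*(S_j/\sqrt n).\tag{19}$$

**Step 2: Truncation and local estimates.** By Lemma 1(a), we may replace $N_j$ by $\bar N_j$. Then $N_j\le Cc_j$ on $[-S_j,S_j]$, and $N_j(z)\le Cc_j(1+|z|/S_j)^\ell$ everywhere.

Take $\Lambda=(\ell\log n)^C\ge(\ell\log n)^2$ so large that each $O_*(b)$ variable used below exceeds $\Lambda b$ with probability at most $n^{-200\ell}$. The restriction on $\ell$ ensures $\Lambda^5\le\sqrt n$. Call an event *rare* if its probability is at most $Cn^{-100\ell}$. Call $r_J$ *regular* if
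$$\|r_J\|_\infty\le\Lambda,\qquad \big|\|r_J\|/\sqrt n-\zeta\big|\le\Lambda S_J/\sqrt n.$$
By Lemma 4, irregularity is rare.

At each random argument used below, $N_j$ has $L^4$ norm at most $c_jn^\ell$. For $\theta_j+a_j^\top r_J$ this also holds conditionally on a regular $r_J$. By Hölder's inequality, rare events contribute at most $c_jn^{-10}$ to $L^2$ norms and $c_jc_kn^{-10}$ to expectations of products. We omit these contributions. No union bound over the $d$ columns is taken.

Define $\varphi_j(z,\eta)=N_j(z)\min\{1,\eta/|z|\}$. If $|z'-z|\le\eta\le S_j/\ell$, then
$$N_j(z')\le3N_j(z),\qquad|g_j(z')-g_j(z)|\le C\varphi_j(z,\eta).\tag{20}$$
For the second bound, integrate $g_j'$ when $\eta\le|z|/2$, and use $|g_j|\le N_j$ otherwise.

The density of $\Gamma_j$ on $|z|\le S_j/2$ is at most $C/S_j^2$, since $c\le\zeta\le C$. Splitting the expectation at $|z|=S_j/2$ gives
$$\mathbb E\varphi_j(\Gamma_j,\eta)\lesssim c_j\eta/S_j\qquad(\eta\ge n^{-1/2}).\tag{21}$$

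**Step 3: Gaussian approximation.** Call $j$ a *spike* if $S_j>\sqrt n/\Lambda^3$. Let $J=\{j\}$, or let $J=\{j,k\}$ with neither index a spike. Put $\varepsilon=\Lambda^2S_J/\sqrt n$, so that $\varepsilon\le S_j/\Lambda$. Fix a regular $r_J$, let $Y=\theta_j+a_j^\top r_J$, and write $\mathbb E_j$ for expectation over $a_j$.

The coupling of [19] applies with $\tau=C\Lambda/\sqrt n$. Together with regularity, it gives $|Y-\Gamma_j|\le\varepsilon$ outside a rare event. By (20) and (21), for $\eta\ge n^{-1/2}$,
$$|\mathbb E_jg_j(Y)-\mathbb Eg_j(\Gamma_j)|\lesssim\frac{c_j\varepsilon}{S_j},\qquad\mathbb E_j\varphi_j(Y,\eta)\lesssim c_j\Big(\frac\eta{S_j}+\frac\varepsilon{S_j^2}\Big).\tag{22}$$
For the second bound, $\varphi_j(Y,\eta)\le C\varphi_j(\Gamma_j,\eta)$ when $|\Gamma_j|\ge2\varepsilon$. The complementary event has probability at most $C\varepsilon/S_j^2$, and on it $\varphi_j(Y,\eta)\le Cc_j$.

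Taking $J=\{j\}$ and $\eta=\Lambda S_j/\sqrt n$, and using (19) and (20), we obtain
$$\mathbb E\big[1_\Omega|g_j(Z_j)-g_j(Y_j)|\big]+\mathbb E\big|\mathbb E_jg_j(Y_j)-\mathbb Eg_j(\Gamma_j)\big|\lesssim c_j/\sqrt n.\tag{23}$$
The argument of Step 1 shows that $\Omega^c$ is itself rare, so (5) follows. To prove (6), it remains to bound $\sum_jf_j$, where $f_j=g_j(Y_j)-\mathbb E_jg_j(Y_j)$.

**Step 4: Variances.** Suppose $S_j\ge\Lambda^2$. Outside a rare event, $|Y_j-\theta_j|\le\Lambda\le S_j/\ell$. Applying (20) at $z=\theta_j$ gives $\|f_j\|_{L^2}\lesssim c_j/S_j$. In particular, the spikes contribute $\lesssim\sum_jc_j/\sqrt n$ to $\mathbb E|\sum_jf_j|$.

If $S_j<\Lambda^2$, the coupling and (20) give $\mathbb Ef_j^2\le\mathbb EN_j(Y_j)^2\le Cc_j'$. In both cases,
$$\mathbb Ef_j^2\lesssim c_j'/S_j^2.\tag{24}$$

**Step 5: Covariances.** Let $j\ne k$ be non-spikes. Put
$$Y_j^k=\theta_j+a_j^\top r_{jk},\qquad f_j^k=g_j(Y_j^k)-\mathbb E_jg_j(Y_j^k).$$
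The variable $f_j^k$ does not depend on $a_k$, and $\mathbb E_kf_k=\mathbb E_kf_k^j=0$. The same holds with $j$ and $k$ exchanged. Hence
$$\mathbb E[f_jf_k]=\mathbb E\big[(f_j-f_j^k)(f_k-f_k^j)\big].$$
Since $a_j$ is independent of $r_j-r_{jk}$, Lemma 4 gives $Y_j-Y_j^k=O_*(S_k/\sqrt n)$. By (20), up to rare events,
$$|f_j-f_j^k|\le CW_{jk},\qquad W_{jk}=\varphi_j\Big(Y_j^k,\frac{\Lambda S_k}{\sqrt n}\Big)+\mathbb E_j\,\varphi_j\Big(Y_j^k,\frac{\Lambda S_k}{\sqrt n}\Big).$$
Condition on all columns other than $j$ and $k$. Then $W_{jk}$ depends only on $a_j$ and $W_{kj}$ only on $a_k$, so they are independent. When $r_{jk}$ is regular, (22) bounds their conditional means:
$$\mathbb E_jW_{jk}\lesssim\frac{c_jS_k}{S_j\sqrt n},\qquad\mathbb E_kW_{kj}\lesssim\frac{c_kS_j}{S_k\sqrt n}.$$
The signal sizes cancel in the product, so $|\mathbb E[f_jf_k]|\lesssim c_jc_k/n$. Together with (24), this gives
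$$\mathbb E\Big(\sum_{j\text{ not a spike}}f_j\Big)^2\lesssim\sum_j\frac{c_j'}{S_j^2}+\frac1n\Big(\sum_jc_j\Big)^2.$$
Combining this with the bound for the spikes and with (23) proves (6). ∎
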